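# Local linear smoothing for sparse varying coefficient models when the compatibility condition fails

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel group LASSO of Lee and Mammen fits a sparse varying coefficient model by linking local least squares problems through one penalty. Its theory rests on a compatibility condition. With $s$ relevant covariates out of $p$, sample size $n$ and bandwidth $h$, this condition asks that the $nh$ observations in each kernel window suffice for a sparse regression on their own. We ask what happens if they do not. We consider Gaussian covariates, which may be correlated across variables and over time. We show that the compatibility constant is exactly zero once $s\log p$ exceeds a multiple of $nh$. Nevertheless, an oracle inequality holds until $s\log p$ is of order $n$. Put $w=s\log p/n$. For coefficient functions with bounded second derivatives and $h=n^{-1/5}$, the worst case squared error under the best penalty has the exact order $sn^{-4/5}+w+sw^5$. The last term does not appear in the known rate for sparse additive models. No method can reduce it by more than a logarithmic factor, since the minimax rate is $sn^{-4/5}+w+s\{w/\log(e+sw^4)\}^5$. All results are proved for local polynomials and arbitrary Hölder smoothness.

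**MSC subject classifications:** Primary 62G08; secondary 62J07, 62C20.

**Keywords and phrases:** Varying coefficient model, kernel method, group LASSO, compatibility condition, oracle inequality, minimax rate, ultra-high dimension.

## 1. Introduction

In a varying coefficient model the effect of each covariate is a smooth function of an index variable, for instance of time. When only $s$ out of $p$ covariates matter, two tasks have to be carried out together. Smoothing is local and uses about $nh$ observations at each point. Selection is global, because the relevant covariates are the same everywhere. Lee and Mammen [7] combined the two tasks in one convex criterion. They integrate the local linear least squares loss over the index and penalize the $L_2$ norms of the coefficient functions. We call the minimizer the kernel group LASSO.

One would expect this penalty to let the windows share the cost of selection, which is about $s\log p$ observations. The existing theory does not show this. It uses a compatibility condition that must hold also for functions supported in a single window, and in [7] the condition is verified only when $s^2\log p=o(nh)$. In this paper we ask how the estimator behaves when
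$$nh\ll s\log p\ll n .$$
Here the whole sample is large enough for a sparse regression, but no window is.

The error bounds for this model that we know of do not reach this range. Wei et al. [17] impose a sparse Riesz condition on a spline design. Klopp and Pensky [6] obtain minimax rates up to logarithmic factors. For Gaussian covariates they need $n$ to exceed $s^2\log p$ times the number of basis functions. In the penalized local likelihood approach of Li et al. [8], the growth of $\log p$ is again limited in terms of $nh$. Chen and He [4] and Bodelet et al. [2] apply the LASSO window by window, under design conditions on each window. For sparse additive models, Raskutti et al. [11] showed that the minimax rate is the sum of a selection term and of $s$ univariate smoothing terms. Lounici et al. [9] obtained a bound of the same form for the group LASSO under a restricted eigenvalue condition. These results suggest the rate $sn^{-4/5}+s\log p/n$ for twice differentiable coefficients. We will see that this guess is false in general.

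Our first contribution is an oracle inequality in the above range. We only require $nh\ge Cs(\log n)^2$, a condition that does not involve $p$. No irrepresentability condition and no lower bound on the signals are needed. We also show that the compatibility constant vanishes in this range, so the inequality cannot be obtained by a better bound on that constant.

The closest earlier result is due to Wang et al. [15]. They showed that several Gaussian regressions can share the cost of support recovery if the coefficients are spread over the regressions. They assume an irrepresentability condition and a minimal signal size, and they use the primal-dual witness method of Wainwright [14]. Recovery of a fixed signal without uniform design conditions is also the theme of Candès and Plan [3]. Our proof adds two steps to the witness method. We derive from the optimality conditions that the residuals cannot concentrate on a short interval. We then replace the active set by a growing sequence of nonrandom sets. This confines the selected covariates to a nonrandom set of size $n^{O(\log n)}$, however large $p$ is.

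Our second contribution is the exact worst case rate of the estimator, which contains a third term. An interval of length $w=s\log p/n$ holds just enough observations for selection. All $s$ coefficient functions may be supported on a slightly shorter common interval, and then the estimator cannot recover them.

Our third contribution is the minimax rate, up to constants. It contains the third term too, reduced by a logarithmic factor that we determine. This is a local version of the ultra-high dimensional phenomenon that Verzelen [13] found in linear regression. There it needs $s\log p\gg n$, whereas here it occurs while $s\log p/n$ tends to zero at a polynomial rate.

Section 2 defines the model and the estimator. The results are stated in Section 3, and Section 4 concludes. The Appendix contains the proofs.

## 2. Model and methodology

We observe
$$Y_i=\sum_{j=1}^pX_i^{(j)}m_j^0(Z_i)+\epsilon_i,\qquad 1\le i\le n,\tag{2.1}$$
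with $Z_i\in[0,1]$. We write $\mathbf X_i\in\mathbb R^p$ for the rows and $X^{(j)}\in\mathbb R^n$ for the columns of the design.

Fix $\beta,L>0$ and let $q$ be the largest integer strictly smaller than $\beta$. Let $\mathcal H$ be the class of functions on $[0,1]$ with
$$|m^{(q)}(z)-m^{(q)}(z')|\le L|z-z'|^{\beta-q}.$$
Let $\mathcal M(s)$ consist of all $\mathbf m=(m_1,\dots,m_p)^\top\in\mathcal H^p$ with at most $s$ nonzero components.

The parameter of a local polynomial fit is $\theta=(\theta_1,\dots,\theta_p)$ with $\theta_j\in L_2([0,1];\mathbb R^{q+1})$. Its true value is
$$\theta_j^0=\big(m_j^0,\ h(m_j^0)^{(1)},\ \dots,\ h^q(m_j^0)^{(q)}/q!\big)^\top .$$
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L_2$ norms, and $\|\theta_j\|_\infty=\sup_z|\theta_j(z)|$. Thus $\|\theta\|^2=\sum_j\|\theta_j\|^2$. The support of $\theta$ is $\{j:\theta_j\ne0\}$, and $\theta_B$ is obtained by setting the components outside $B$ to zero.

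For a kernel $K$ put $K_h(u)=K(u/h)/h$. For a family $r=(r_i(\cdot))_{i\le n}$ of functions define
$$|r|_z^2=n^{-1}\sum_{i=1}^nK_h(z-Z_i)r_i(z)^2,\qquad \|r\|_n^2=\int_0^1|r|_z^2\,dz .$$
Vectors in $\mathbb R^n$ are read as families of constant functions. Let $U_i(z)$ have the entries $\{(Z_i-z)/h\}^l$, $0\le l\le q$, and put
$$(\Gamma\theta)_i(z)=\sum_{j=1}^pX_i^{(j)}U_i(z)^\top\theta_j(z),\qquad (\Gamma_j^*r)(z)=n^{-1}\sum_{i=1}^nK_h(z-Z_i)X_i^{(j)}U_i(z)r_i(z).$$
The kernel group LASSO $\tilde\theta$ minimizes
$$F(\theta)=\|Y-\Gamma\theta\|_n^2+2\lambda P(\theta),\qquad P(\theta)=\sum_{j=1}^p\|\theta_j\|.\tag{2.2}$$
For $\beta=2$ this is the estimator (2.2) of [7], with $\lambda_1=2\lambda$.

For $\lambda>0$ the criterion is convex, continuous and coercive, so minimizers exist. They all have the same residual $r=Y-\Gamma\theta$ in the norm $\|\cdot\|_n$. They are characterized by
$$\|\Gamma_j^*r\|\le\lambda\ \text{ for all }j,\qquad \Gamma_j^*r=\lambda\theta_j/\|\theta_j\|\ \text{ if }\theta_j\neq0.\tag{2.3}$$

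## 3. Theoretical properties

### 3.1. Oracle inequality

We use the following assumptions, in which $\kappa\ge1$ is a constant.

**(A1)** The $Z_i$ are nonrandom. Every interval $I\subset[0,1]$ of length $|I|\ge\kappa n^{-1}\log n$ contains between $n|I|/\kappa$ and $\kappa n|I|$ of them.

**(A2)** It holds that $\kappa^{-1}1(|u|\le1/2)\le K(u)\le\kappa1(|u|\le1)$.

**(A3)** It holds that $\mathbf m^0\in\mathcal M(s)$.

**(A4)** The array $(X_i^{(j)})\in\mathbb R^{np}$ and the vector $\epsilon\in\mathbb R^n$ are independent and centered Gaussian. The eigenvalues of their covariance matrices lie in $[\kappa^{-1},\kappa]$.

For suitable $\kappa$, (A1) holds for $Z_i=i/n$. It also holds with probability tending to one for i.i.d. index variables whose density is bounded away from zero and infinity. In that case our results apply conditionally on the $Z_i$. Assumption (A2) covers the Epanechnikov kernel.

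Assumption (A4) allows independent rows with well conditioned covariance matrices $\Sigma(Z_i)$, with no continuity in the index. It also allows stationary time series whose spectral density matrices are bounded from above and below. It excludes an intercept and lagged responses.

Throughout, we put
$$w=\frac{s\log p}{n},\qquad h_n=n^{-1/(2\beta+1)},$$
and we suppose that $p\ge n$, $s\ge1$, $w\le1$ and $(\log n)^2/n\le h\le1$. We denote by $A$ a nonrandom set of $s$ indices that contains the support of $\mathbf m^0$.

The letters $c,C$ stand for positive constants that depend only on $\beta,L,\kappa$ and may change from line to line. In a hypothesis, $c$ is sufficiently small and $C$ sufficiently large. We assume $n\ge C$. "With high probability" means with probability at least $1-C/n$.

**Theorem 3.1.** *There is a constant $M=M(\beta,L,\kappa)$ with the following property. Suppose that (A1)–(A4) hold, that $nh\ge Ms(\log n)^2$, and that $\lambda$ is nonrandom with*
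$$\lambda^2\ge M\Big(\frac1{nh}+\frac{\log p}{n}+h^{2\beta}\Big)+\tau^2,\qquad \tau^2=\frac1s\sum_{j\in A}\big(Mw\|\theta_j^0\|_\infty^2-\|\theta_j^0\|^2\big)_+ .\tag{3.1}$$
*Then, with high probability, $\tilde\theta$ is unique, it has at most $Cs$ nonzero components, and*
$$\|\Gamma(\tilde\theta-\theta^0)\|_n^2+\lambda P(\tilde\theta-\theta^0)+\|\tilde\theta-\theta^0\|^2\le Cs\lambda^2 .\tag{3.2}$$

The ratio $\|\theta_j^0\|^2/\|\theta_j^0\|_\infty^2$ is the effective width of the $j$th coefficient function. Only functions of width less than $Mw$ contribute to $\tau$. Smoothness forces such functions to be small, which gives a uniform bound.

**Corollary 3.1.** *Suppose that (A1)–(A4) hold and that $w\le c$. Then $\tau^2\le C(w^{2\beta+1}+wh^{2\beta})$. Moreover, $\tau=0$ if all nonzero components satisfy $\|m_j^0\|^2\ge C(w^{2\beta+1}+wh^{2\beta})$. Define*
$$R_n=sn^{-2\beta/(2\beta+1)}+w+sw^{2\beta+1}.\tag{3.3}$$
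*If $h=h_n$, $s\le c\,nh_n/(\log n)^2$ and $\lambda^2=CR_n/s$, then $\|\tilde\theta-\theta^0\|^2\le CR_n$ with high probability.*

**Remark 3.1.** Take $\beta=2$ and $h=n^{-1/5}$. Corollary 3.1 of [7] requires $s=o(n^{1/5})$ and $s^2\log p=o(n^{4/5})$. At best, it bounds $P(\tilde\theta-\theta^0)$ by a multiple of
$$s\big\{(\log p/(nh))^{1/2}+sh^2\big\}.$$
We allow $s\le cn^{4/5}/(\log n)^2$ and $s\log p\le cn$, and we obtain a multiple of
$$s\big\{(nh)^{-1/2}+(\log p/n)^{1/2}+h^2+w^{5/2}\big\}.$$
On the other hand, [7] treats non-Gaussian covariates and autoregressions, which we do not.

**Remark 3.2.** The proof of Theorem 3.1 uses only two properties of the errors: their independence of the covariates and the first bound in (A.4) of the Appendix. For independent errors with bounded fourth moments, that bound holds with probability $1-O(n^{-1}h^{-2})$ by Chebyshev's inequality.

### 3.2. Failure of compatibility and a lower bound for the group LASSO

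Assumption (A4) of [7] requires a number $\phi_n>0$ such that
$$\phi_n^2\|\theta_A\|^2\le\|\Gamma\theta\|_n^2\qquad\text{whenever }P(\theta_{A^c})\le3P(\theta_A).\tag{3.4}$$
Their oracle inequality has the right-hand side $4s\lambda_1^2/\phi_n^2$. The next result shows that no such number exists in the range of interest.

**Proposition 3.1.** *Suppose that (A1), (A2) and (A4) hold, that $p\ge n^3$ and that $s\log p\ge Cnh$. Then, with high probability, there is a $\theta$ with $\theta_A\ne0$, $P(\theta_{A^c})\le P(\theta_A)$ and $\|\Gamma\theta\|_n=0$.*

The third term of $R_n$ is the price of this degeneracy. It cannot be avoided by another penalty level or by undersmoothing, even if both are chosen from the data.

**Theorem 3.2.** *Suppose that (A1), (A2) and (A4) hold and that $p\ge n^3$. There are a constant $c_1>0$ and an $\mathbf m^0\in\mathcal M(s)$ such that, with high probability,*
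$$\|\tilde\theta-\theta^0\|^2\ge c\,sw^{2\beta+1}$$
*simultaneously for all $\lambda>0$, all $h\in[(\log n)^2/n,\ c_1w]$ and all minimizers $\tilde\theta$ of (2.2).*

### 3.3. Minimax rate

We now consider arbitrary estimators. Define
$$R_n^*=sn^{-2\beta/(2\beta+1)}+w+s\Big(\frac{w}{\ell}\Big)^{2\beta+1},\qquad \ell=\log(e+sw^{2\beta}).\tag{3.5}$$

**Theorem 3.3.** *Suppose that (A1) and (A4) hold, that $s\le c\,nh_n$ and that $w\le c$.*

*(i) For every estimator $\hat{\mathbf m}$ there is an $\mathbf m^0\in\mathcal M(s)$ with $\Pr(\|\hat{\mathbf m}-\mathbf m^0\|^2\ge cR_n^*)\ge1/2$.*

*(ii) There is an estimator such that, for every $\mathbf m^0\in\mathcal M(s)$, $\|\hat{\mathbf m}-\mathbf m^0\|^2\le CR_n^*$ with high probability. The same bound holds for $\|\hat\theta-\theta^0\|^2$, where $h=h_n$ and $\hat\theta$ is formed from $\hat{\mathbf m}$ as $\theta^0$ is from $\mathbf m^0$.*

The estimator in (ii) is a constrained least squares estimator that searches over all supports. It serves only as a benchmark. The theorem has two consequences.

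**Corollary 3.2.** *Under (A2) and the conditions of Theorem 3.3, let $h=h_n$ and let $\lambda>0$ be chosen in any way from the data. Then there is an $\mathbf m^0\in\mathcal M(s)$ with $\Pr(\|\tilde\theta-\theta^0\|^2\ge cR_n)\ge1/2$.*

**Corollary 3.3.** *Under the conditions of Theorem 3.3, estimators that are uniformly consistent over $\mathcal M(s)$ in the norm $\|\cdot\|$ exist if and only if*
$$s^{1+1/(2\beta)}+\frac{s^{1+1/(2\beta+1)}\log p}{\log(e+s)}=o(n).$$

Thus the rate in Corollary 3.1 is exact. In the range of that corollary, the kernel group LASSO is rate optimal whenever the third term of $R_n$ does not dominate. It never loses more than a factor $\ell^{2\beta+1}$. For $\beta=2$, the sample size needed to cope with the unknown support is $s^{6/5}\log p/\log(e+s)$, instead of $s\log p$.

For an illustration let $\beta=2$, $s=n^a$ and $\log p=n^b$, with $a<4/5$ and $a+b<1$. The third term dominates exactly when $5a+4b>4$ and $a+b>21/25$. Table 1 gives three examples, and (3.4) fails in all of them. In the last one both classical terms tend to zero, but consistent estimation is impossible.

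**Table 1.** *Orders of magnitude for $\beta=2$, computed from (3.3) and (3.5).*

| $s$ | $\log p$ | $sn^{-4/5}$ | $w$ | group LASSO, $R_n$ | minimax, $R_n^*$ |
|---|---|---|---|---|---|
| $1$ | $n^{0.9}$ | $n^{-0.8}$ | $n^{-0.1}$ | $n^{-0.1}$ | $n^{-0.1}$ |
| $n^{0.6}$ | $n^{0.26}$ | $n^{-0.2}$ | $n^{-0.14}$ | $n^{-0.1}$ | $n^{-0.1}(\log n)^{-5}$ |
| $n^{0.5}$ | $n^{0.45}$ | $n^{-0.3}$ | $n^{-0.05}$ | $n^{0.25}$ | $n^{0.25}(\log n)^{-5}$ |

**Remark 3.3.** The only property of the law of the covariates used for (i) is $E\mathbf X_i\mathbf X_i^\top\le\kappa\mathbf I$. The lower bound therefore applies to bounded covariates too. The least favorable functions are uniformly bounded. When the third term dominates, however, their joint local signal $\sup_z|\mathbf m^0(z)|^2$ is large.

## 4. Conclusion

The windows of the kernel group LASSO do share the cost of selection. Up to a factor $(\log n)^2$, a window needs only as many observations as it would if the active set were known. The dimension enters through $w=s\log p/n$ in two ways. This quantity is the usual selection error, and it is also the shortest interval length on which the estimator can recover $s$ simultaneous effects. The second role produces a new term in the rate of the estimator and in the minimax rate.

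Our upper bounds use Gaussian exogenous covariates, and the penalty in Corollary 3.1 depends on $s$. We have not studied data driven tuning. We also do not know whether the logarithmic gain in $R_n^*$ can be achieved in polynomial time.

## Appendix

We first collect some tools. Let $\zeta$ be a centered Gaussian vector with covariance at most $\kappa\mathbf I$, and let $W$ be a linear map into a Hilbert space. Gaussian concentration for the Lipschitz function $\|W\zeta\|$ gives
$$\Pr\big(\|W\zeta\|^2>2\kappa\|W\|_{HS}^2+4\kappa x\|W\|_{op}^2\big)\le e^{-x},\qquad x>0,\tag{A.1}$$
where $HS$ and $op$ denote the Hilbert–Schmidt and operator norms. In particular, for nonrandom $a_i\in\mathbb R^p$ with $|a_i|\le a$, of which at most $N$ are nonzero,
$$\Pr\Big(\sum_i(\mathbf X_i^\top a_i)^2>4\kappa a^2(N+x)\Big)\le e^{-x}.\tag{A.2}$$

All polynomials below have degree at most $q$. Let $\pi(u)=\sum_{l\le q}a_l\{(u-z)/b\}^l$ have coefficients in a Euclidean space. Let $I\subset[z-2b,z+2b]$ be an interval of length at least $b/5$, and put $|\pi|_I=\sup_I|\pi|$. Then
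$$c\sum_l|a_l|^2\le|I|^{-1}\int_I|\pi|^2\le|\pi|_I^2\le C\sum_l|a_l|^2 .\tag{A.3}$$
The first inequality follows by compactness for real polynomials and by summing over coordinates in general. Hence the constants do not depend on the dimension. It follows that $|\pi'|\le C|\pi|_I/b$ on $I$, so that $|\pi|\ge|\pi|_I/2$ on a subinterval of length $c|I|$.

**Lemma A.1.** *Let $f$ be a difference of two functions in $\mathcal H$.*

*(i) If $I\subset[0,1]$ is an interval of length $b$ and $z\in I$, then*
$$\sum_{l\le q}\{b^lf^{(l)}(z)/l!\}^2\le C_1\Big(b^{-1}\int_If^2+b^{2\beta}\Big).$$

*(ii) If $E\subset[0,1]$ has measure $|E|\le1/2$, then $\|f\|^2\le C\int_{E^c}f^2+C|E|^{2\beta+1}$.*

*Proof.* On an interval of length $b$, the function $f$ differs from its Taylor polynomial by at most $Cb^\beta$. So (i) follows from (A.3).

For (ii), suppose $|E|>0$ and divide $[0,1]$ into intervals $I$ of equal length $b\in[2|E|,4|E|]$. The Remez inequality states that $|\pi|_I\le(4|I|/|G|)^q\sup_G|\pi|$ for real polynomials $\pi$ and sets $G\subset I$ of positive measure. Hence $|\pi|\ge c|\pi|_I$ outside a subset of $I$ of measure at most $b/4$. Since $|I\setminus E|\ge b/2$, we get $|\pi|_I^2\le Cb^{-1}\int_{I\setminus E}\pi^2$. Applying this to a Taylor polynomial of $f$ gives
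$$\sup_If^2\le Cb^{-1}\int_{I\setminus E}f^2+Cb^{2\beta}.$$
Multiply by $|E\cap I|\le b$ and sum over $I$. □

Divide $[0,1]$ into $D=\lceil4/h\rceil$ intervals of equal length, called *cells*. Their length lies in $[h/5,h/4]$. Let $\bar{\mathbf m}$ be the function that equals, on each cell, the Taylor polynomial of $\mathbf m$ at the left endpoint. Put $\eta_i=\mathbf X_i^\top(\mathbf m^0-\bar{\mathbf m}^0)(Z_i)$. We have $\sup_z|\mathbf m^0-\bar{\mathbf m}^0|^2\le Csh^{2\beta}$. So (A.1) and (A.2) with $x=nh$ show that, with high probability, all cells $I$ satisfy
$$\sum_{Z_i\in I}\epsilon_i^2\le Cnh,\qquad\sum_{Z_i\in I}\eta_i^2\le Cnh\cdot sh^{2\beta}.\tag{A.4}$$

The next lemma limits the number of cells on which a set of covariates can be nearly collinear.

**Lemma A.2.** *There are constants $t_0\in(0,1/4)$ and $c_0,C_0>0$ with the following property. Let $\mathcal J$ be a nonrandom family of index sets, each of size at most $c_0nh$. Let $0<t\le t_0$, and let $1\le d\le D$ be an integer with*
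$$d\,nh\log(1/t)\ge C_0\log|\mathcal J|.$$
*Then, with high probability,*
$$t^2\le Q(\pi):=\frac1{d\,nh}\sum_{I\in\mathcal E}\sum_{Z_i\in I}\{\mathbf X_i^\top\pi_I(Z_i)\}^2\le C\log(1/t)$$
*for all $J\in\mathcal J$, all collections $\mathcal E$ of $d$ cells, and all $\mathbb R^p$-valued polynomials $\pi_I$ with $|\pi_I|_I=1$ whose coordinates outside $J$ vanish.*

*Proof.* Put $x=d\,nh\log(1/t)$ and first fix $(J,\mathcal E,\pi)$. By (A.2), $\Pr\{Q>C\log(1/t)\}\le e^{-x}$.

By (A1) and the remark after (A.3), there are $N\ge c\,d\,nh$ design points in the cells of $\mathcal E$ with $|\pi_I(Z_i)|\ge1/2$. The corresponding variables $\mathbf X_i^\top\pi_I(Z_i)$ have covariance at least $(4\kappa)^{-1}\mathbf I$, so their joint density is at most $C^N$. A ball of radius $2t(d\,nh)^{1/2}$ in $\mathbb R^N$ has volume at most $(Ct)^N$. For small $t_0$ we conclude that
$$\Pr(Q\le4t^2)\le(Ct)^N\le e^{-c'x}$$
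with a constant $c'\in(0,1]$.

For each $J$ and each cell, take a $t^2$-net of the unit sphere of $|\cdot|_I$. The number of triples $(J,\mathcal E,\pi)$ with all $\pi_I$ in these nets is at most
$$|\mathcal J|\,D^d\,(3/t^2)^{(q+1)c_0d\,nh}\le e^{c'x/2},$$
provided $c_0$ is small and $C_0$ is large. Here we used $nh\ge(\log n)^2$. So, with high probability, $4t^2\le Q\le C\log(1/t)$ for all these triples.

For given $J$ and $\mathcal E$, the function $Q^{1/2}$ is a seminorm. Let $\bar Q$ be its supremum over the product of the unit spheres. This is also its supremum over the product of the unit balls. Approximation by the nets gives $\bar Q\le C\log^{1/2}(1/t)+t^2\bar Q$, which proves the upper bound. It also gives $Q^{1/2}\ge2t-t^2\bar Q\ge t$ if $t_0$ is small. □

### A.1. Proof of Theorem 3.1

In this proof $c$ and $C$ do not depend on $M$, which is chosen last. Suprema over $z$ are essential suprema.

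*Step 1: nonrandom sets of covariates.* For an index set $B$, let $X^B\in\mathbb R^{n|B|}$ collect the columns in $B$. Put $\Sigma_{jB}=\operatorname{Cov}(X^{(j)},X^B)$ and $\Sigma_{BB}=\operatorname{Cov}(X^B)$. Define
$$B_0=A,\qquad B_{l+1}=B_l\cup\{j:\|\Sigma_{jB_l}\|_{HS}>1\}.$$
Each column of the covariance matrix of the array has norm at most $\kappa$. Hence $\sum_j\|\Sigma_{jB}\|_{HS}^2\le\kappa^2n|B|$, and so $|B_{l+1}|\le(1+\kappa^2n)|B_l|$.

Let $T=\lceil C_2\log n\rceil$, where $C_2\ge1$ is fixed in Step 5. Then $\log(1+|B_T|)\le CC_2(\log n)^2$. Let $\mathcal J$ consist of the subsets of $B_T$ of size at most
$$k=\lfloor c\,nh/\{C_2(\log n)^2\}\rfloor.$$
By increasing $M$ we can make $k/s$ as large as we wish.

Apply Lemma A.2 with $d=1$ and $t=t_0$. The set $[z-h/2,z+h/2]\cap[0,1]$ contains a cell, and $[z-h,z+h]$ meets at most 12 cells. By (A2) and (A.3), with high probability,
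$$c|\theta(z)|^2\le|\Gamma\theta|_z^2\le C|\theta(z)|^2\tag{A.5}$$
for all $z$ and all $\theta$ whose support belongs to $\mathcal J$. These two constants do not depend on $C_2$.

Write $Y=\Gamma\theta^0+\epsilon+e$. If $Z_i$ lies in a cell $I$ that meets $[z-h,z+h]$, then $e_i(z)=\eta_i+\mathbf X_i^\top\pi(Z_i)$. Here $\pi$ is a difference of two Taylor polynomials of $\mathbf m^0$, and $|\pi|_I^2\le Csh^{2\beta}$. Thus (A.4) and the upper bound of Lemma A.2 give
$$\sup_z|\epsilon|_z^2\le C,\qquad\sup_z|e|_z^2\le Csh^{2\beta}.\tag{A.6}$$

For $\zeta\in\mathbb R^n$ put
$$(W_r\zeta)(z)=n^{-1}\sum_iK_h(z-Z_i)U_i(z)r_i(z)\zeta_i,$$
so that $\Gamma_j^*r=W_rX^{(j)}$. By the Cauchy–Schwarz inequality, $|(W_r\zeta)(z)|\le C|r|_z|\zeta|_z$. We also have $\|\zeta\|_n^2\le C|\zeta|^2/n$ and $K_h^2\le\kappa K_h/h$. Therefore
$$\|W_r\|_{HS}^2\le\frac{C}{nh}\|r\|_n^2,\qquad\|W_r\|_{op}^2\le\frac Cn\sup_z|r|_z^2.\tag{A.7}$$
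Now use (A.1) conditionally on $\epsilon$, with $x=3\log p$. For large $M$, with high probability,
$$\max_{j\le p}\|\Gamma_j^*\epsilon\|^2\le C\Big(\frac1{nh}+\frac{\log p}n\Big)\le\frac{\lambda^2}4.\tag{A.8}$$
Steps 2 and 3 are deterministic consequences of (A.5), (A.6) and (A.8).

*Step 2: restricted estimators.* This step follows the usual LASSO arguments, see Bickel et al. [1] and Zhang and Huang [18]. For $A\subset B\subset B_T$, let $\theta^B$ be any minimizer of $F$ among the $\theta$ supported in $B$. It satisfies (2.3) for $j\in B$. Put $r^B=Y-\Gamma\theta^B$ and $\Delta=\theta^B-\theta^0$.

Order the indices in $B$ by decreasing $\|\Delta_j\|$ and split them into consecutive blocks $J_0,J_1,\dots$ of size $k$, the last one possibly smaller. Then $\sum_{l\ge1}\|\Delta_{J_l}\|\le k^{-1/2}P(\Delta)$. Applying the integrated form of (A.5) to each block gives
$$\|\Delta\|\le C\|\Gamma\Delta\|_n+Ck^{-1/2}P(\Delta).$$
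Next, expand $F(\theta^B)$ and use (A.8) together with $P(\theta^B)-P(\theta^0)\ge P(\Delta)-2\sqrt s\|\Delta\|$. This yields
$$\{F(\theta^0)-F(\theta^B)\}+\tfrac12\|\Gamma\Delta\|_n^2+\lambda P(\Delta)\le2\|e\|_n^2+4\lambda\sqrt s\|\Delta\|.$$
The term in braces is nonnegative, and $\|e\|_n^2\le Cs\lambda^2$. For large $k/s$ the last two displays imply
$$\{F(\theta^0)-F(\theta^B)\}+\|\Gamma\Delta\|_n^2+\lambda P(\Delta)+\|\Delta\|^2\le Cs\lambda^2.\tag{A.9}$$

Let $J$ be a subset of the support of $\theta^B$ with $|J|\le k$. By (2.3), (A.8) and the dual form of the upper bound in (A.5),
$$|J|\lambda^2/4\le\sum_{j\in J}\|\Gamma_j^*(e-\Gamma\Delta)\|^2\le C\|e-\Gamma\Delta\|_n^2\le Cs\lambda^2.$$
For large $k/s$ this rules out $|J|=k$. So the support of $\theta^B$ has at most $Cs\le k/2$ elements. In particular, (A.5) applies to $\Delta$.

*Step 3: the residuals do not concentrate.* We show that
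$$\frac1{nh}\|r^B\|_n^2+\frac{\log p}n\sup_z|r^B|_z^2\le\frac{C\lambda^2}M.\tag{A.10}$$
For the first term this follows from $\|r^B\|_n^2\le C(1+s\lambda^2)$, (3.1) and $s/(nh)\le1/M$.

For the second term write $r=r^B$ and $\gamma_j=\Gamma_j^*r$. Since $r=\epsilon+e-\Gamma\Delta$,
$$|r|_z^2\le|r|_z|\epsilon+e|_z-\sum_{j\in B}\gamma_j(z)^\top\Delta_j(z).$$
By (2.3), $\gamma_j(z)^\top\theta_j^B(z)\ge0$ for almost all $z$. Hence $-\gamma_j^\top\Delta_j\le\gamma_j^\top\theta_j^0$ pointwise, and the right-hand side vanishes for $j\notin A$. For $j\in A$ define
$$\alpha_j=\begin{cases}\lambda/\|\theta_j^B\|&\text{if }\|\theta_j^B\|\ge\max\{\lambda,\|\theta_j^0\|/2\},\\ 1&\text{otherwise.}\end{cases}$$
In the first case $\gamma_j=\alpha_j(\theta_j^0+\Delta_j)$, so that $-\gamma_j^\top\Delta_j\le\alpha_j|\theta_j^0||\Delta_j|$. In both cases, therefore,
$$-\gamma_j(z)^\top\Delta_j(z)\le\alpha_j\|\theta_j^0\|_\infty\{|\Delta_j(z)|+|\gamma_j(z)|\}.$$

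By (A.5) we have $|\Delta(z)|\le C(|r|_z+|\epsilon+e|_z)$ and $\sum_{j\in A}|\gamma_j(z)|^2\le C|r|_z^2$. Put $H^2=\sum_{j\in A}\alpha_j^2\|\theta_j^0\|_\infty^2$. We obtain
$$|r|_z^2\le|r|_z|\epsilon+e|_z+CH(|r|_z+|\epsilon+e|_z).$$
With (A.6) this gives $\sup_z|r|_z^2\le C(1+sh^{2\beta}+H^2)$.

It remains to bound $H$. We have $\alpha_j\le1$ and
$$\alpha_j\|\theta_j^0\|\le2\lambda+2\|\Delta_j\|.$$
This is clear in the first case. In the second case, either $\|\theta_j^0\|\le\lambda+\|\Delta_j\|$ or $\|\theta_j^0\|\le2\|\Delta_j\|$. By the definition of $\tau$ and (A.9),
$$MwH^2\le\sum_{j\in A}\alpha_j^2\|\theta_j^0\|^2+s\tau^2\le Cs\lambda^2.$$
Thus $H^2\log p/n\le C\lambda^2/M$. Finally, $(1+sh^{2\beta})\log p/n=\log p/n+wh^{2\beta}\le\lambda^2/M$. This proves (A.10).

*Step 4: covariates outside the next set.* Fix $l<T$ and $j\notin B_{l+1}$, and write $B=B_l$. The residual $r^B$ is a function of $(X^B,\epsilon)$. Decompose
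$$X^{(j)}=\mu_j+\zeta_j,\qquad\mu_j=\Sigma_{jB}\Sigma_{BB}^{-1}X^B.$$
The vector $\zeta_j$ is centered Gaussian and independent of $(X^B,\epsilon)$. Both $\zeta_j$ and $\Sigma_{BB}^{-1}X^B$ have covariance at most $\kappa\mathbf I$.

Since $\|\Sigma_{jB}\|_{HS}\le1$, (A.1) gives $|\mu_j|^2\le C\log p$ with probability at least $1-p^{-3}$. We also apply (A.1) to $W_{r^B}\zeta_j$, conditionally on $(X^B,\epsilon)$. With probability at least $1-2p^{-3}$,
$$\|\Gamma_j^*r^B\|^2\le C\big(\|W_{r^B}\|_{HS}^2+\|W_{r^B}\|_{op}^2\log p\big).$$
Take a union bound over the at most $Tp$ pairs $(l,j)$, and then intersect with the event of Step 1. For large $M$, (A.7) and (A.10) show that, with high probability,
$$\|\Gamma_j^*r^{B_l}\|\le\lambda/2\qquad\text{for all }l<T\text{ and }j\notin B_{l+1}.\tag{A.11}$$

*Step 5: the last restricted estimator is the global one.* We adapt the argument for linear convergence of proximal gradient methods, see Nesterov [10]. Put $F_l=F(\theta^{B_l})$ and fix $l<T$. For every $\delta$ we have $F(\theta^{B_l}+\delta)=F_l+\Psi(\delta)+\|\Gamma\delta\|_n^2$, where
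$$\Psi(\delta)=2\sum_j\Big\{\lambda\|\theta_j^{B_l}+\delta_j\|-\lambda\|\theta_j^{B_l}\|-\langle\Gamma_j^*r^{B_l},\delta_j\rangle\Big\}.$$
The function $\Psi$ is convex, and $\Psi(0)=0$.

Take $\delta=\theta^{B_T}-\theta^{B_l}$ and $\delta'=\delta_{B_{l+1}}$. By (A.11) the summands with $j\notin B_{l+1}$ are nonnegative, so $\Psi(\delta')\le\Psi(\delta)$. By Step 2, the support of $\delta$ belongs to $\mathcal J$. Hence $a\|\Gamma\delta'\|_n^2\le\|\Gamma\delta\|_n^2$, where $a\in(0,1)$ depends only on the constants in (A.5). It follows that
$$F_{l+1}\le F(\theta^{B_l}+a\delta')\le F_l+a\Psi(\delta)+a\|\Gamma\delta\|_n^2=F_l-a(F_l-F_T).$$
By (A.9), $F_0-F_T\le F(\theta^0)-F_T\le Cs\lambda^2$. We now fix $C_2=4/a$ and get
$$\|r^{B_{T-1}}-r^{B_T}\|_n^2\le F_{T-1}-F_T\le(1-a)^{T-1}Cs\lambda^2\le\lambda^2/n^2.$$
The first inequality follows by expanding $F$ at $\theta^{B_T}$ and using (2.3) on $B_T$.

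With high probability, $\max_{i,j}|X_i^{(j)}|^2\le C\log p\le Cn$. On this event $\|\Gamma_j^*r\|\le C\sqrt n\,\|r\|_n$ for all $j$ and $r$. Together with (A.11) for $l=T-1$, this gives
$$\|\Gamma_j^*r^{B_T}\|\le\lambda/2+C\lambda/\sqrt n<\lambda\qquad\text{for all }j\notin B_T.$$
So $\theta^{B_T}$ satisfies (2.3) for every $j$ and minimizes $F$.

Every minimizer has the same residual. By the strict inequality it vanishes outside $B_T$, and by Step 2 it has at most $Cs\le k/2$ nonzero components. Uniqueness now follows from (A.5), and (3.2) follows from (A.9). □

### A.2. Proof of Corollary 3.1

Put $b=\max\{h,2C_1Mw\}$, which is at most one if $w\le c$. Lemma A.1(i) gives $\|\theta_j^0\|_\infty^2\le C_1(b^{-1}\|m_j^0\|^2+b^{2\beta})$. Hence
$$Mw\|\theta_j^0\|_\infty^2-\|\theta_j^0\|^2\le C(w^{2\beta+1}+wh^{2\beta})-\|m_j^0\|^2/2.$$
This proves both statements on $\tau$. The last claim follows from Theorem 3.1, because $h_n^{2\beta}=1/(nh_n)$. □

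### A.3. Proofs of Proposition 3.1 and Theorem 3.2

The following property of Gaussian polytopes goes back to Gluskin [5]. We include a proof because our columns are dependent.

**Lemma A.3.** *If $p\ge n^3$, then with high probability*
$$\max_{j\notin A}|v^\top X^{(j)}|\ge c|v|\sqrt{\log p}\qquad\text{for all }v\in\mathbb R^n.$$

*Proof.* Fix a unit vector $v$. The vector $(v^\top X^{(j)})_{j\notin A}$ has covariance at least $\kappa^{-1}\mathbf I$. It is therefore distributed as $\kappa^{-1/2}$ times a standard normal vector plus an independent vector. A shift cannot increase the centered normal probability of a symmetric interval. Also, a standard normal variable exceeds $(\log p/2)^{1/2}$ in modulus with probability at least $p^{-1/3}$. Hence
$$\Pr\Big(\max_{j\notin A}|v^\top X^{(j)}|\le\sqrt{\log p/(2\kappa)}\Big)\le(1-p^{-1/3})^{p/2}\le e^{-n^2/2}.$$
Take a union bound over an $n^{-1}$-net of the unit sphere with at most $(3n)^n$ points. By (A.1), $\max_j|X^{(j)}|\le C\sqrt n$ with high probability. So passing from the net to the sphere changes the maximum by at most $C/\sqrt n$. □

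For $(\log n)^2/n\le b\le1$ define $y(b)\in\mathbb R^n$ by $y_i(b)=1(Z_i\le2b)\sum_{j\in A}X_i^{(j)}$. For fixed $b$, (A1) and (A.2) give, with high probability,
$$|y(b)|^2\le Cs\,nb.\tag{A.12}$$

*Proof of Proposition 3.1.* By Lemma A.3 and separation of convex sets, the convex hull of the vectors $\pm X^{(j)}$, $j\notin A$, contains the centered ball of radius $c\sqrt{\log p}$. So $y(h)=\sum_{j\notin A}a_jX^{(j)}$ with
$$\sum_{j\notin A}|a_j|\le C(s\,nh/\log p)^{1/2}\le s.$$
Let $u(z)=(1(z\le h),0,\dots,0)^\top$. Put $\theta_j=u$ for $j\in A$ and $\theta_j=-a_ju$ otherwise. Then $P(\theta_{A^c})\le P(\theta_A)$. Moreover, $(\Gamma\theta)_i(z)$ vanishes unless $z\le h$ and $Z_i>2h$, and in that case $K_h(z-Z_i)=0$. □

From now on, $\psi\ne0$ is a fixed smooth function supported in $(0,1)$. We scale it so that all sums $\sum_{\nu\in\mathbb Z}\omega_\nu b^\beta\psi(z/b-\nu)$ with $0<b\le1$ and $\omega_\nu\in[0,1]$ belong to $\mathcal H$.

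*Proof of Theorem 3.2.* Put $b=c_1w$. We may assume $b\ge(\log n)^2/n$, since otherwise there is nothing to prove. Let $f(z)=b^\beta\psi(z/b)$. Take $m_j^0=f$ for $j\in A$ and $m_j^0=0$ otherwise. We work on the events of Lemma A.3 and (A.12), which do not depend on $h$ or $\lambda$.

Let $h\le b$, and let $\tilde\theta$ be a minimizer with residual $r$. Put $u=(f/\|f\|,0,\dots,0)^\top$ and
$$v_i=\frac1{n\|f\|}\int K_h(z-Z_i)r_i(z)f(z)\,dz.$$
Then $\langle\Gamma_j^*r,u\rangle=v^\top X^{(j)}$ for all $j$, and $v_i=0$ if $Z_i>2b$. By (2.3) and Lemma A.3, $|v|\le C\lambda/\sqrt{\log p}$. Since $nb=c_1s\log p$, (A.12) gives
$$\sum_{j\in A}\langle\Gamma_j^*r,u\rangle=v^\top y(b)\le C\sqrt{c_1}\,s\lambda.\tag{A.13}$$

Because $h\le b$, we have $\|\theta_j^0\|\le C\|f\|$. If $j\in A$ and $\|\tilde\theta_j-\theta_j^0\|\le\|f\|/2$, then
$$\langle\Gamma_j^*r,u\rangle=\lambda\frac{\langle\tilde\theta_j,u\rangle}{\|\tilde\theta_j\|}\ge\lambda\frac{\|f\|/2}{\|\theta_j^0\|+\|f\|/2}\ge c_2\lambda,$$
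where $c_2\in(0,1]$ does not depend on $c_1$. Let $\rho s$ be the number of the remaining $j\in A$. For each of them the inner product is at least $-\lambda$.

For small $c_1$, (A.13) implies $(1-\rho)c_2-\rho\le c_2/2$, and hence $\rho\ge c_2/4$. Therefore
$$\|\tilde\theta-\theta^0\|^2\ge\rho s\|f\|^2/4\ge c\,sw^{2\beta+1}.\qquad\square$$

### A.4. Proof of Theorem 3.3

*Proof of (i).* We combine Fano's inequality with a Gaussian capacity bound, as Wang et al. [16] did for linear regression. Let $\mathbf m$ be uniform on a finite set $\mathcal P\subset\mathcal M(s)$, independently of the covariates and errors. Suppose that all members of $\mathcal P$ vanish at the design points outside a common set of $N$ of them, and that they satisfy $\sup_z|\mathbf m(z)|^2\le V$.

Let $G$ be the second moment matrix of $(\mathbf X_i^\top\mathbf m(Z_i))_{i\le n}$ given the covariates. It has rank at most $N$, and $E\operatorname{tr}G\le\kappa NV$. The Gaussian law maximizes entropy for given second moments. By this fact and Jensen's inequality, the mutual information between $\mathbf m$ and the data satisfies
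$$\mathcal I\le\tfrac12E\log\det(\mathbf I+\kappa G)\le\tfrac N2\log(1+\kappa^2V).\tag{A.14}$$
Suppose that the squared distances in $\mathcal P$ are at least $4\rho$. Fano's inequality then shows that, for some member of $\mathcal P$, a given estimator has squared error at least $\rho$ with probability at least $1-(\mathcal I+\log2)/\log|\mathcal P|$. We apply this to each term of $R_n^*$, with a small constant $c_3$. In each case $\log|\mathcal P|\to\infty$.

For the first term let $b=1/\lceil1/h_n\rceil$, and consider
$$m_j(z)=c_3\sum_{0\le\nu<1/b}\omega_{j\nu}b^\beta\psi(z/b-\nu),\qquad j\le s,\quad\omega_{j\nu}\in\{0,1\},$$
with the other components equal to zero. The Varshamov–Gilbert bound [12, Lemma 2.9] provides at least $2^{s/(8b)}$ arrays $\omega$ with mutual Hamming distances at least $s/(8b)$. The squared distances are then at least $cc_3^2sb^{2\beta}$. By (A.14), $\mathcal I\le Cc_3^2nsb^{2\beta}\le Cc_3^2s/b$. This gives the first term.

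For the other terms, choose greedily sets $J$ of $s$ indices such that any two share at most $s/2$ elements. Each choice excludes at most $2^s\binom p{\lfloor s/2\rfloor}$ sets. We therefore obtain at least $\{(p-s)/(4s)\}^{s/2}$ sets. Since $s\le p^{2\beta/(2\beta+1)}$, the logarithm of this number is at least $cs\log p$. For $\kappa n^{-1}\log n\le b\le1$ and $0<\alpha\le b^\beta$, put
$$m_j(z)=\alpha\psi(z/b)1(j\in J).$$
The squared distances are at least $cs\alpha^2b$. By (A1) and (A.14), $\mathcal I\le Cnb\log(1+Cs\alpha^2)$.

The choice $b=1$, $\alpha^2=c_3w/s$ gives $\mathcal I\le Cc_3s\log p$ and yields the second term. The choice $b=c_3w/\ell$, $\alpha=b^\beta$ gives $\mathcal I\le Cnb\ell=Cc_3s\log p$ and yields the third term. If this last $b$ is smaller than $\kappa n^{-1}\log n$, the third term is dominated by the first. This proves (i).

*Proof of (ii).* Take $h=h_n$, so that $sh^{2\beta}=s/(nh)\le1$. For a cell $I$ put
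$$\mathrm{RSS}_I(\mathbf m)=\sum_{Z_i\in I}\{Y_i-\mathbf X_i^\top\bar{\mathbf m}(Z_i)\}^2.$$
By (A.4) there is a constant $C_3$ such that $\max_I\mathrm{RSS}_I(\mathbf m^0)<C_3nh$ with high probability. Let $\hat{\mathbf m}$ minimize $\sum_I\mathrm{RSS}_I(\mathbf m)$, up to an additive error of one, over
$$\{\mathbf m\in\mathcal M(s):\max_I\mathrm{RSS}_I(\mathbf m)<C_3nh\}.$$
Put $\hat{\mathbf m}=0$ if this set is empty. The functions $\bar{\mathbf m}$ lie in a finite dimensional space, so a measurable choice can be made from a countable subset of $\mathcal M(s)$.

Write $\mathbf f=\hat{\mathbf m}-\mathbf m^0$, $\xi_i=\mathbf X_i^\top\bar{\mathbf f}(Z_i)$ and $u_I=n^{-1}\sum_{Z_i\in I}\xi_i^2$. We claim that, with high probability,
$$\max_Iu_I\le4C_3h,\qquad\sum_Iu_I\le C(sh^{2\beta}+w).\tag{A.15}$$
The first bound holds because both $\hat{\mathbf m}$ and $\mathbf m^0$ are feasible. For the second, near optimality gives $|\xi|^2\le2\xi^\top(\eta+\epsilon)+1$. Given the covariates, $\xi$ lies in one of at most $p^{2s}$ fixed subspaces of dimension at most $2s(q+1)D$. By (A.1) with $x=3s\log p$, the projections of $\epsilon$ on all of them have squared norm at most $C(s/h+s\log p)$, with high probability. Also $|\eta|^2\le Cnsh^{2\beta}$ by (A.4). This proves (A.15).

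For $t\le t_0$, let $E(t)$ be the union of the cells with $u_I<t^2h|\bar{\mathbf f}|_I^2$. Apply Lemma A.2 to the family of all sets of $2s$ indices, for which $\log|\mathcal J|\le2nw$. Take
$$d=\lceil2C_0w/\{h\log(1/t)\}\rceil.$$
If $E(t)$ contained $d$ cells, the polynomials $\bar{\mathbf f}/|\bar{\mathbf f}|_I$ on these cells would give $Q<t^2$. So, with high probability, $E(t)$ has fewer than $d$ cells. This is trivial if $d>D$. Hence
$$|E(t)|\le C_0w/\log(1/t).$$

We use this bound for $t_0$ and for $t_1=t_0(e+sw^{2\beta})^{-1/4}$. It gives $|E(t_0)|\le Cw$ and $|E(t_1)|\le Cw/\ell\le1/2$. Apply the second bound of (A.15) outside $E(t_0)$ and the first bound on $E(t_0)\setminus E(t_1)$. We obtain
$$\int_{E(t_1)^c}|\bar{\mathbf f}|^2\le t_0^{-2}\sum_Iu_I+4C_3t_1^{-2}|E(t_0)|\le C\big\{sh^{2\beta}+w(e+sw^{2\beta})^{1/2}\big\}\le CR_n^*.$$
The last step uses $(e+x)^{1/2}\le C\{1+x/\log^{2\beta+1}(e+x)\}$ for $x\ge0$.

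The function $\mathbf f$ has at most $2s$ nonzero components, and $\sup_z|\mathbf f-\bar{\mathbf f}|^2\le Csh^{2\beta}$. Applying Lemma A.1(ii) to each of these components gives
$$\|\mathbf f\|^2\le C\int_{E(t_1)^c}|\mathbf f|^2+Cs(w/\ell)^{2\beta+1}\le CR_n^*.$$
Finally, integrating the bound of Lemma A.1(i) over each cell shows that $\|\hat\theta-\theta^0\|^2\le C(\|\mathbf f\|^2+sh^{2\beta})$. □

### A.5. Proofs of Corollaries 3.2 and 3.3

The first coordinates of the $\tilde\theta_j$ form an estimator of $\mathbf m^0$. So Theorem 3.3(i) gives the first two terms of $R_n$. If $p\ge n^3$ and $h_n\le c_1w$, Theorem 3.2 gives the third term. Otherwise $w\le Ch_n\log n$, because $s\le nh_n$. In that case $sw^{2\beta+1}\le Csh_n^{2\beta}$. This proves Corollary 3.2.

By Theorem 3.3, uniformly consistent estimators exist if and only if $R_n^*\to0$. The first term tends to zero if and only if $s^{1+1/(2\beta)}=o(n)$. Put $y=s^{1/(2\beta+1)}w$. The third term equals $(y/\ell)^{2\beta+1}$, and
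$$\ell=\log\big(e+s^{1/(2\beta+1)}y^{2\beta}\big)\le\log(e+s).$$
So $y=o(\log(e+s))$ is necessary.

Conversely, this condition implies $w\to0$. Suppose that $y/\ell$ stays bounded away from zero along a subsequence. Then so does $y$, and hence $\ell$ is of order $\log(e+s)$ along it. This contradicts $y=o(\log(e+s))$, and Corollary 3.3 follows. □
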